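\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Stochastic And-Or Grammars with Connected Compositions: Faster Inference and the Necessity of Sparsity under Nonuniform ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in a stochastic And-Or grammar (AOG) is known to be tractable when the data admit only polynomially many compositions. We ask whether this sparsity assumption can be weakened when the compositions are the connected vertex sets of a connected graph $H$. Let $c(H)$ be their number. We compute marginal probabilities in time $c(H)$ times a polynomial, improving the quadratic bound of chart parsing. We then show that, on every such graph, a polynomial-size AOG can express any CNF formula with at most $\frac1{160}\log_2 c(H)$ literal occurrences. Consequently, under a nonuniform, almost-everywhere form of the exponential time hypothesis (ETH), a class of graphs admits polynomial-time inference for all grammars if and only if it is sparse. If grammars may also score whole compositions, the corresponding form of the strong hypothesis implies that our exponent of $c(H)$ is optimal on every class that is not sparse. With no hypothesis, the sparse classes are exactly those on which all grammars without such scores have decomposable sum-product networks of polynomial size.
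\end{abstract}

\section{Introduction}

Stochastic And-Or grammars (AOG) \cite{Zhu06} describe sentences, images and events as hierarchies of parts. Tu \cite{Tu16} gave them a common definition, proved that inference is NP-hard, and designed a chart parser whose running time is quadratic in the number of valid compositions, up to polynomial factors. The parser is efficient under the \emph{composition sparsity assumption}, which says that this number is polynomial in the size of the data.

This leaves open whether sparsity marks the limit of one algorithm or the limit of tractable inference. A large number of compositions does not imply hardness by itself. In \ref{app:example} we describe a domain with exponentially many compositions on which marginal probabilities can be computed in polynomial time for every grammar.

We answer the question for domains in which two parts may be combined when they touch. Such a domain is given by a graph $H$ of adjacent positions, and its compositions are the connected vertex sets. Paths give substrings, grids give image regions, and other graphs give fragments of skeletons, molecules or networks of actions. Write $c(H)$ for the number of connected sets, and call a class of graphs \emph{sparse} if $c(H)$ is polynomially bounded on it.

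The first contribution is \emph{an inference algorithm that is linear in the number of compositions}, up to polynomial factors. It computes marginal probabilities exactly and approximates the most likely parse to any given ratio (Theorem~\ref{thm:alg}). It also allows each composition to carry a score of its own.

The second contribution is \emph{a converse to the sparsity assumption for arbitrary classes of graphs}. We show that the compositions of any graph can serve as a memory, with which a small grammar checks a formula of size proportional to $\log c(H)$ (Theorem~\ref{thm:embed}). The time bounds below use the nonuniform hypotheses stated in section~\ref{sec:time}.
\begin{itemize}
\item Under nonuniform ETH, deciding whether a sample has nonzero probability needs time $c(H)^{\Omega(1)}$ on every class that is not sparse (Theorem~\ref{thm:eth}).
\item Under the nonuniform strong hypothesis (SETH), our algorithm has the optimal exponent for grammars with scores on every such class (Theorem~\ref{thm:seth}).
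\item Unconditionally, some polynomial-size grammar over $H$ requires decomposable sum-product networks of size $c(H)^{\Omega(1)}$ (Theorem~\ref{thm:spn}).
\end{itemize}
The classes need no closure property, and $c(H)$ may grow barely faster than every polynomial. These results classify domains, with the grammar as part of the input. An individual grammar may still be easy on a domain that is not sparse.

\section{Stochastic And-Or Grammars with Connected Compositions}

A \emph{data graph} is a connected simple graph $H=(V,E)$ with $n\ge3$ vertices. A nonempty set of vertices is \emph{connected} if it induces a connected subgraph. A \emph{data sample} $x$ gives each vertex $v$ a label $x_v$. Logarithms are to base two.

A \emph{connected AOG} $G$ over $H$ is a stochastic context-free AOG in the generalized Chomsky normal form of \cite{Tu16}, with the following components.
\begin{description}
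\item[Terminal nodes] are pairs $(v,a)$ of a vertex and a label.
\item[Or-rules] have the form $O\to Y$, where $Y$ is a terminal node or an And-node, and have rational probabilities $p(O\to Y)$. The start symbol $S$ is an Or-node.
\item[And-rules] have the form $A\to\{O_1,O_2\}$, with a first and a second Or-node as children. Each And-node heads one rule.
\item[Parameters] record the \emph{support} of an instance, which is the set of vertices below it. The parameter relation of an And-rule requires the two supports to be disjoint and joined by an edge. The parameter function returns their union.
\end{description}
A \emph{parse} of $x$ is a derivation from $S$ that obeys the relations and has exactly one leaf $(v,x_v)$ for each vertex $v$. Its weight is the product of its Or-rule probabilities. The marginal probability $P_G(x)$ is the total weight of the parses. We write $|G|$ for the encoding length of $G$.

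Our algorithm accepts arbitrary nonnegative rule weights. Further parameters with polynomially many values, such as a head position or an orientation, can therefore be stored in the nonterminals. Our lower bounds use proper probabilities.

A model may also evaluate a composition as a whole, for example by the shape of a region. In a grammar \emph{with scores}, every instance of an Or-node $O$ with support $T$ multiplies the weight of the parse by $\psi(O,T)\ge0$. The score is a fixed-point number computed by a Boolean circuit, whose size is included in $|G|$. Grammars have no scores ($\psi=1$) unless we say otherwise.

Every support is connected, and some grammar uses all connected sets as supports. Requiring Tu's assumption of all grammars over a domain thus amounts to the following condition.

\begin{definition}
A class of data graphs is \emph{sparse} if there is a constant $d$ such that $c(H)\le n^d$ for all its members.
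\end{definition}

The subdivisions of any fixed graph form a sparse class. So do paths with an attached clique of $\log n$ vertices, although their treewidth is unbounded. Stars and square grids are not sparse.

\subsection{Related Models and Earlier Results}

Sufficient conditions for efficient parsing of graphs go back to work on hyperedge replacement \cite{Lautemann90}. For AOGs, the hardness proof of \cite{Tu16} lets any terminal instances combine, so it gives no bound for a prescribed domain. Our lower bounds are closer in spirit to the results that make bounded treewidth necessary for graphical models and constraint satisfaction \cite{CSH08,Marx10}.

Interleaving many strings is a known source of hardness \cite{WH84,AP18}, and positions in several strings have been used to store values in parameterized reductions \cite{Pietrzak03}. We use this idea. What we add is that every graph provides storage proportional to $\log c(H)$. Families of graphs with polynomially many connected sets were studied by Elkind \cite{Elkind14} for coalitional games.

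The recurrence of chart parsing also appears in join ordering. It can be evaluated by listing all splits of a connected set into two connected sets \cite{MN06}, of which a clique has about $3^n$. Fast subset convolution \cite{BHKK07} evaluates it over a ring in time $2^n\poly(n)$ regardless of the graph; see \cite{SK24} for its use in join ordering. Bj\"orklund et al.\ \cite{BHKK08} compute the Tutte polynomial in time $c(H)\poly(n)$, using functions that factor over connected components. We obtain that bound for the convolution of two arbitrary functions on connected sets. We borrow the use of set sizes from \cite{BHKK07}, and our transform is an instance of the fast zeta transforms on lattices \cite{BHKKNP16}. The additional step is to count each split once for every edge that crosses it, and then divide out the multiplicity.

\subsection{Inference}\label{sec:inf}

For functions $f,g$ on connected sets, define
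\[
(f*g)(T)=\sum f(T_1)\,g(T_2),
\]
where the sum is over ordered partitions of $T$ into two connected sets. Let $I_O(T)$ be the total weight of the derivations from $O$ that cover the restriction of $x$ to $T$. For $|T|\ge2$,
\begin{equation}\label{eq:inside}
I_O(T)=\psi(O,T)\sum_{A\to\{O_1,O_2\}}p(O\to A)\,(I_{O_1}*I_{O_2})(T).
\end{equation}

We evaluate $f*g$ without listing the partitions. The connected sets are not closed under union, but the family $\mathcal C_u$ of those containing a given vertex $u$ is. For a function $F$ on $\mathcal C_u$, put
\[
(\zeta_uF)(T)=\sum_{U\in\mathcal C_u,\ U\subseteq T}F(U).
\]
Let $e(T)$ be the number of edges inside $T$, and let $d(u,T)$ be the number of neighbors of $u$ in $T$. With indeterminates $y$ and $z$, define two functions on $\mathcal C_u$ by
\[
f_u(T)=f(T)\,y^{|T|}z^{e(T)},\qquad
g_u(U\cup\{u\})=g(U)\,d(u,U)\,y^{|U|}z^{e(U)}\quad(u\notin U).
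\]
The second value is zero if $U$ is empty or disconnected. Put $h_u=\zeta_u^{-1}(\zeta_uf_u\cdot\zeta_ug_u)$, with the product taken pointwise. Then
\begin{equation}\label{eq:conv}
(f*g)(T)=\sum_{j=0}^{e(T)-1}\frac1{e(T)-j}\sum_{u\in T}\,[y^{|T|}z^j]\,h_u(T),
\end{equation}
where the brackets extract a coefficient. The exponent of $y$ enforces disjointness, and the exponent of $z$ reveals how many edges cross the split.

\begin{algorithm}[t]
\begin{algorithmic}[1]\small
\REQUIRE a data graph $H$, a sample $x$, a connected AOG $G$ with scores
\ENSURE $P_G(x)$
\STATE list the connected sets of $H$ and set all entries $I_O(T)$ to $0$
\FORALL{Or-nodes $O$ and vertices $v$}
  \STATE $I_O(\{v\})\leftarrow\psi(O,\{v\})\,p(O\to(v,x_v))$
\ENDFOR
\FOR{$i=2$ \TO $n$}
  \FORALL{And-rules $A\to\{O_1,O_2\}$}
    \STATE compute the table $I_{O_1}*I_{O_2}$ by (\ref{eq:conv})
  \ENDFOR
  \STATE fill in all entries $I_O(T)$ with $|T|=i$ by (\ref{eq:inside})
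\ENDFOR
\RETURN $I_S(V)$
\end{algorithmic}
\caption{Marginal inference with a connected AOG}\label{alg:inf}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a connected AOG with scores, Algorithm~\ref{alg:inf} computes $P_G(x)$ exactly in time $c(H)\,\poly(n+|G|)$. If $P_G(x)>0$, a parse whose weight is at least $e^{-\varepsilon}$ times the maximum can be found in time $c(H)\,\poly(n+|G|+1/\varepsilon)$.
\end{theorem}

The proof is in \ref{app:alg}. It also works when the scores are given as a table. With $0/1$ scores and binary search, one can therefore find a join tree without cross products that minimizes the largest intermediate result, in time $c(H)$ times a polynomial, given the sizes of the connected subqueries. The bound in \cite{SK24} for this objective is $O(2^nn^3)$.

\section{Necessity of Composition Sparsity}

The \emph{size} $|\varphi|$ of a CNF formula is its number of literal occurrences. The following theorem holds for each graph individually and uses no complexity hypothesis.

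\begin{theorem}\label{thm:embed}
Given a data graph $H$ and a CNF formula $\varphi$ with $|\varphi|\le\frac1{160}\log c(H)$, one can construct in time $\poly(n)$ a connected AOG $G$ with labels $\{0,1\}$, and a distinct vertex for each variable of $\varphi$, with the following property. A sample $x$ has $P_G(x)>0$ if and only if its labels on these vertices satisfy $\varphi$ and all its other labels are $0$.
\end{theorem}

The proof has two steps. First we find a connected core with disjoint paths leaving it, such that the number of ways to choose a prefix of each path is at least $c(H)^{1/40}$ (\ref{app:spider}). Then we use the paths as registers (\ref{app:lower}). To write a number $\alpha$, the grammar adds the first $\alpha$ vertices of a segment of a path to the current composition. To read it later, the grammar guesses $\alpha$ and adds the rest of the segment. A wrong guess leaves a vertex uncovered or covers it twice. The requirement that a parse cover each vertex once thus remembers values that the nonterminals have forgotten.

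\subsection{Lower Bounds on Inference Time}\label{sec:time}

We use the standard hypotheses \cite{IP01} in the forms provided by the sparsification lemma \cite{IPZ01}.
\begin{description}
\item[ETH.] For some $\delta>0$, satisfiability of 3-CNF formulas of size at most $m$ cannot be decided in time $O(2^{\delta m})$.
\item[SETH.] For every $\varepsilon>0$ there are $q$ and $\Delta$ such that satisfiability of $q$-CNF formulas on $m$ variables, each occurring at most $\Delta$ times, cannot be decided in time $O(2^{(1-\varepsilon)m})$.
\end{description}
By their \emph{nonuniform} forms we mean the same statements for algorithms that receive $2^{o(m)}$ bits of advice depending only on $m$, and that need to work only for infinitely many $m$. We use these stronger forms because an arbitrary class may be uncomputable and may contain graphs of very few sizes.

\begin{theorem}\label{thm:eth}
Let $\mathcal D$ be a class of data graphs, and consider connected AOGs over its members.
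\begin{enumerate}
\item If $\mathcal D$ is sparse, marginal probabilities and most likely parses can be computed in time $\poly(n+|G|)$.
\item If $\mathcal D$ is not sparse and nonuniform ETH holds, no algorithm decides whether $P_G(x)>0$ in time $c(H)^\gamma\poly(n+|G|)$. The constant $\gamma>0$ does not depend on $\mathcal D$.
\end{enumerate}
Ordinary ETH suffices in the second part, with $\gamma$ depending on $\mathcal D$, if for every $m$ a member with $\log c(H)=\Theta(m)$ can be constructed in time $2^{o(m)}$.
\end{theorem}

Since the lower bound concerns positivity, it also applies to finding a parse and to approximating $P_G(x)$ within any multiplicative factor. The next theorem determines the exponent in two settings.

\begin{theorem}\label{thm:seth}
Assume nonuniform SETH and let $\varepsilon>0$. In each of the following cases, no algorithm decides whether $P_G(x)>0$ on $\mathcal D$ in time $c(H)^{1-\varepsilon}\poly(n+|G|)$.
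\begin{enumerate}
\item The grammars may have scores, and $\mathcal D$ is not sparse.
\item The grammars have no scores, and $\mathcal D$ contains an infinite sequence of graphs with $\lambda+\log n=o(\log c(H))$. Here $\lambda$ is the largest number of leaves of a spanning tree of $H$.
\end{enumerate}
\end{theorem}

The second case includes the graphs formed by attaching $k$ paths of length $k$ to one vertex.

\subsection{Lower Bounds for Sum-Product Networks}

Decomposable sum-product networks (SPN) \cite{Poon11} are special cases of AOGs \cite{Tu16}. The number of compositions determines the cost of the reverse translation. As usual, the networks have nonnegative weights and indicator leaves.

\begin{theorem}\label{thm:spn}
There is a constant $\beta>0$ such that the following holds for every data graph $H$ with labels $\{0,1\}$. For every connected AOG $G$, the function $P_G$ has a decomposable SPN of size $O(c(H)^2|G|)$. For some connected AOG $G$ of size $\poly(n)$, every decomposable SPN that is positive on exactly the same samples as $P_G$ has size $\Omega(c(H)^\beta)$.
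\end{theorem}

Hence all connected AOGs over a class have decomposable SPNs of size $\poly(n+|G|)$ if and only if the class is sparse. Theorems~\ref{thm:embed}--\ref{thm:spn} are proved in \ref{app:lower}.

\section{Conclusion}

For connected compositions, sparsity characterizes the domains on which all AOGs have small sum-product networks. Under nonuniform ETH it also characterizes those on which inference is tractable. Marginal inference is linear in the number of compositions up to polynomial factors. For grammars with scores, this exponent is optimal on every class that is not sparse, under nonuniform SETH.

We have not determined the exact exponent for grammars without scores on graphs such as grids, and our faster algorithm only approximates the most likely parse. It is also open which other kinds of compositions make sparsity necessary.

\newpage
\appendix
\gdef\thesection{Appendix \Alph{section}}

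\section{Analysis of the Inference Algorithm}\label{app:alg}

The connected sets can be listed in time $c(H)\poly(n)$ by starting from the singletons and repeatedly adding a neighbor. We keep them in a trie, so each lookup takes polynomial time.

\begin{proposition}\label{prop:zeta}
Over any commutative ring, $\zeta_u$ is invertible. Both $\zeta_u$ and its inverse can be applied with at most $n\,c(H)$ additions or subtractions and $c(H)\poly(n)$ further time.
\end{proposition}
\begin{proof}
Number the vertices $v_1=u,v_2,\dots,v_n$ and put $V_i=\{v_1,\dots,v_i\}$. For $T\in\mathcal C_u$, let $Z_i(T)$ be the sum of $F(U)$ over all $U\in\mathcal C_u$ with $T\cap V_i\subseteq U\subseteq T$. Then $Z_n=F$ and $Z_1=\zeta_uF$.

Let $1\le i<n$ and $v=v_{i+1}$. If $v\notin T$, then $Z_i(T)=Z_{i+1}(T)$. Otherwise, let $T'$ be the component of $u$ in the subgraph induced by $T\setminus\{v\}$. The terms of $Z_i(T)$ with $v\in U$ sum to $Z_{i+1}(T)$. The other terms have $U\subseteq T'$, so there are none unless $T\cap V_i\subseteq T'$. In that case $T'\cap V_{i+1}=T\cap V_i$, and
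\[
Z_i(T)-Z_{i+1}(T)=Z_{i+1}(T')=Z_i(T').
\]
Each of the tables $Z_i$ and $Z_{i+1}$ is therefore obtained from the other with at most one operation per entry.
\end{proof}

\begin{proposition}\label{prop:conv}
Equation (\ref{eq:conv}) holds for every connected set $T$.
\end{proposition}
\begin{proof}
Since $\mathcal C_u$ is closed under union, the function
\[
T\mapsto\sum_{U,U'\in\mathcal C_u,\ U\cup U'=T}f_u(U)\,g_u(U')
\]
has transform $\zeta_uf_u\cdot\zeta_ug_u$, so it equals $h_u$. Thus $h_u(T)$ is the sum of
\[
f(T_1)\,g(T_2)\,d(u,T_2)\,y^{|T_1|+|T_2|}z^{e(T_1)+e(T_2)}
\]
over connected sets with $T_1\cup T_2=T$ and $u\in T_1\setminus T_2$. The exponent of $y$ is $|T|$ exactly when $T_1$ and $T_2$ are disjoint. After summing over $u$, each partition has multiplicity
\[
\sum_{u\in T_1}d(u,T_2)=e(T)-e(T_1)-e(T_2).
\]
This is positive because $T$ is connected, and it is the divisor in (\ref{eq:conv}).
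\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The value of a convolution at $T$ depends only on smaller sets. Correctness follows from (\ref{eq:inside}) and Proposition~\ref{prop:conv} by induction on $|T|$. There are at most $n|G|$ convolutions. Each uses $3n$ transforms on polynomials of degree $O(n^2)$ in two variables, so Proposition~\ref{prop:zeta} bounds the number of operations.

It remains to bound the numbers. All products of a rule weight and a score have a common denominator $D$ of polynomial bit length. A derivation with support $T$ has $2|T|-1$ Or-nodes, and there are $(n|G|)^{O(n)}$ such derivations. Hence $D^{2n}I_O(T)$ is an integer of polynomial bit length. An intermediate value of a transform is a sum of at most $2^n$ of its inputs, or of its outputs in the case of an inverse transform. These values also have polynomial bit length.

For the second claim, take $\varepsilon$ rational and put $\eta=\varepsilon/(4n)$. Replace each positive factor $w=p(O\to Y)\psi(O,T)$ by a monomial $\xi^r$, where $r$ is an integer with $|r\eta-\ln w|\le\eta$. Then $|r|\le\poly(n+|G|+1/\varepsilon)$. Run the algorithm over Laurent polynomials in $\xi$. The highest exponent of $I_S(V)$ is the largest sum of exponents in a parse of positive weight. Recover such a parse from the root by trying all rules and at most $c(H)$ splits at each of its $n-1$ And-nodes. Rounding changes the natural logarithm of the weight of any parse by less than $2n\eta$, so the recovered parse loses a factor of at most $e^{\varepsilon}$.
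\end{proof}

\section{Graphs with Many Connected Sets}\label{app:spider}

\begin{definition}
A \emph{spider} in $H$ consists of a connected set, its \emph{core}, and pairwise disjoint nonempty paths outside the core, its \emph{legs}. The first vertex of each leg has a neighbor in the core. If the legs have $\ell_1,\dots,\ell_k$ vertices, the \emph{value} of the spider is $\prod_j(\ell_j+1)$.
\end{definition}

The core together with any prefixes of the legs is connected, so every value is at most $c(H)$. Recall that $\lambda$ is the largest number of leaves of a spanning tree. A spider has at most $\lambda$ legs. Indeed, the first vertices of its legs can be attached as leaves to a spanning tree of its core, and extending a tree never decreases its number of leaves.

We use two published results. A connected graph with at least two vertices has at most $4\lambda$ vertices of degree other than two \cite{BK12}. A spanning tree with at least $\lambda/2$ leaves can be found in polynomial time \cite{SolisOba98}.

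\begin{proposition}\label{prop:spider}
Every data graph has a spider whose value $\sigma_0$ satisfies $c(H)\le n^2+2^{14\lambda}\sigma_0$. Moreover, a spider of value at least $c(H)^{1/40}$ can be found in polynomial time.
\end{proposition}
\begin{proof}
A cycle has $c(H)\le n^2$ and a spider of value $n$, so suppose that $H$ is not a cycle. Let $B$ be the nonempty set of vertices of degree other than two. The components of $H-B$ are paths, which we call \emph{threads}. Each is joined to $B$ by exactly two edges, one at each end.

The \emph{skeleton} is the connected multigraph on $B$ that has the edges of $H$ inside $B$ and one edge, possibly a loop, for each thread. Give a thread with $\ell$ vertices weight $\log(\ell+1)$, and give the other edges weight zero. Let $s=|B|$, let $t$ be the number of threads, and let $\tau$ be a minimum-weight spanning tree of the skeleton.

\emph{Three spiders.} We compute spiders of values $\sigma_1,\sigma_2,\sigma_3$.
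\begin{enumerate}
\item Take a spanning tree of $H$ with at least $\lambda/2$ leaves. Its internal vertices form the core and its leaves form the legs. Then $2^\lambda\le\sigma_1^2$.
\item Take $B$ and the threads of $\tau$ as the core, and all other threads as legs. By the choice of $\tau$, every set of edges whose deletion leaves the skeleton connected has weight at most $\log\sigma_2$.
\item Take the vertices and threads of a subtree of $\tau$ as the core, and the threads of $\tau$ that leave the subtree as legs. Choose the subtree that gives the largest value, by dynamic programming on $\tau$.
\end{enumerate}
The second spider has at least $t-(s-1)$ legs, so $t\le s-1+\lambda$. Since $s\le4\lambda$, we have $s+2t\le14\lambda-2$.

\emph{Counting connected sets.} Let $T$ be a connected set with $U=T\cap B\ne\emptyset$. Its \emph{pattern} consists of $U$ and the threads that lie entirely in $T$ and have both skeleton ends in $U$. There are at most $2^{s+t}$ patterns. A pattern is connected, because a path in $T$ between vertices of $U$ traverses completely every thread that it enters.

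Make a spider with the pattern as its core. For each thread outside the pattern, with $\ell$ vertices, there are three cases.
\begin{itemize}
\item If it has no end in $U$, then $T$ misses it. It gives no leg.
\item If it has exactly one end in $U$, then $T$ meets it in one of $\ell+1$ prefixes. Make it a leg.
\item If it has both ends in $U$, then $T$ meets it in a prefix and a suffix of total size less than $\ell$. There are $\ell(\ell+1)/2$ choices. Cut it into legs of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$, omitting an empty leg. Their contribution to the value is at least $\ell(\ell+1)/4$, and lies between $\ell+1$ and $(\ell+1)^2$.
\end{itemize}
Let $\sigma_0$ be the largest value obtained from a pattern. At most $2^t\sigma_0$ connected sets have any given pattern.

A connected set that misses $B$ is a subpath of a thread. Every thread has $\ell+1\le\sigma_0$, as the pattern consisting of one of its skeleton ends shows. Therefore
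\[
c(H)\le\min\{n^2,\ t\sigma_0^2\}+2^{s+2t}\sigma_0.
\]
This proves the first claim, and also gives $c(H)\le2^{14\lambda}\sigma_0^2$.

\emph{Comparing the values.} Fix a pattern that attains $\sigma_0$. Let $F$ consist of the skeleton edges with exactly one end in $U$, together with the threads outside the pattern that have both ends in $U$. Then $\log\sigma_0$ is at most twice the weight of $F$.

For each component of the skeleton minus $U$, keep a lightest edge joining it to $U$. Delete all other edges of $F$. The skeleton remains connected, so the deleted edges weigh at most $\log\sigma_2$. For a component joined to $U$ by several edges, the kept edge is no heavier than a deleted edge of that component. These kept edges therefore also weigh at most $\log\sigma_2$ in total. The remaining kept edges are bridges, so they belong to $\tau$. Removing their components from $\tau$ gives a subtree that all of them leave, so they weigh at most $\log\sigma_3$.

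It follows that $\sigma_0\le(\sigma_2^2\sigma_3)^2$ and
\[
c(H)\le\sigma_1^{28}\,\sigma_2^{8}\,\sigma_3^{4}.
\]
The best of the three spiders has value at least $c(H)^{1/40}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Simulating Registers}

\begin{definition}
A \emph{register program} has a finite set $Q$ of control states with an initial state, registers of $b_1,b_2,\ldots\ge1$ bits that initially hold zero, and a fixed sequence of \emph{accesses}. Each access names a register and nondeterministically changes its content and the control state, according to a relation given for that access. A run accepts if it ends in an accepting control state. Register $j$ is accessed $r_j\ge2$ times. Any access except the last one to its register may be designated to \emph{display} a fixed bit of the new content. The program \emph{fits} a spider if each register $j$ has its own leg with at least $(r_j-1)(2^{b_j}-1)$ vertices.
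\end{definition}

\begin{proposition}\label{prop:sim}
Given a program and a spider in $H$ that it fits, one can construct in time $\poly(n+|Q|)$ a connected AOG $G$, and a distinct vertex for each displaying access, with the following property. A sample $x$ has $P_G(x)>0$ if and only if some accepting run displays the labels of $x$ on these vertices, and all other labels are $0$.
\end{proposition}
\begin{proof}
On the leg of register $j$, starting at the core, mark $r_j-1$ consecutive \emph{segments} of $2^{b_j}-1$ vertices each. If the $i$th access to the register displays a bit, assign to it the first vertex of segment $i$.

We describe an acyclic nondeterministic automaton that reads words of terminal nodes. It first reads the core in a fixed order with connected prefixes. It then simulates the accesses, remembering between them only the control state and the number of accesses made. At the $i$th access to register $j$ it does the following.
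\begin{enumerate}
\item It guesses the old content $\alpha\in\{0,\dots,2^{b_j}-1\}$, with $\alpha=0$ if $i=1$. It chooses a new content $\alpha'$ and a new control state that the program allows.
\item If $i>1$, it reads vertices $\alpha+1,\dots,2^{b_j}-1$ of segment $i-1$.
\item If $i<r_j$, it reads vertices $1,\dots,\alpha'$ of segment $i$.
\end{enumerate}
A vertex assigned to a displaying access is read with the designated bit of $\alpha$ as its label in step 2, and with that of $\alpha'$ in step 3. All other vertices are read with label $0$. Finally, if the control state is accepting, the automaton reads all vertices outside the core and the segments, and accepts. It reads them in a fixed order that extends the union of the core and the segments by one neighbor at a time.

Segment $i$ of a leg is read only during accesses $i$ and $i+1$ to its register. Its vertices are each read exactly once if and only if the content guessed at access $i+1$ equals the content written at access $i$. Hence the accepted words that contain every vertex exactly once are precisely those that come from accepting runs of the program, and their labels are the displayed bits. In such a word, the segments of each leg are read vertex by vertex away from the core. Every prefix of the word is therefore connected.

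There are at most $2n$ accesses, and $2^{b_j}\le n$ for every $j$. The automaton thus has size $\poly(n+|Q|)$. Make each transition read exactly one terminal node, remove unreachable states, and arrange for a single final state. If no word is accepted, output a grammar that generates a single terminal node. Otherwise convert the automaton as follows.

For each terminal node $Y$, create an Or-node with the single rule $O_Y\to Y$. For each noninitial state $q$, create an Or-node $O_q$. For a transition from $q'$ to $q$ that reads $Y$, add $O_q\to Y$ if $q'$ is initial. If it is not, add $O_q\to A$ and $A\to\{O_{q'},O_Y\}$ with a new And-node $A$. Give the rules of each Or-node equal probabilities, and let the start symbol be the node of the final state.

Ignoring the parameter relations, the derivations are the accepting paths of the automaton, and the supports are prefixes and singletons. We have shown that the relations hold whenever every vertex occurs exactly once. The claim follows.
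\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
By Proposition~\ref{prop:spider}, find a spider of value $\sigma\ge c(H)^{1/40}$, with legs of sizes $\ell_j$. Put
\[
u_j=\max\left\{1,\left\lfloor\tfrac12\log(\ell_j+1)\right\rfloor\right\}\ge\tfrac14\log(\ell_j+1).
\]
Then $\sum_ju_j\ge\frac14\log\sigma\ge|\varphi|$. Give each literal occurrence its own register bit, placing $b_j\le u_j$ bits in register $j$ and omitting empty registers.

For each variable in turn, the program guesses a value and writes it to the bits of its occurrences, with one access per bit. The first of these accesses displays the value. Then, for each clause in turn, the program reads the bits of its occurrences and checks that the clause is satisfied. A constant number of control states suffices. Every write is followed by a read of the same register, so the displays are allowed.

Register $j$ is accessed $2b_j$ times. If $b_j=1$, it needs one vertex. Otherwise it needs
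\[
(2b_j-1)(2^{b_j}-1)\le4^{b_j}-1\le\ell_j
\]
vertices. The program fits the spider, and Proposition~\ref{prop:sim} gives the grammar.
\end{proof}

\subsection{Inference Time}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
The first part is Tu's result \cite{Tu16}: evaluate (\ref{eq:inside}) over all pairs of connected sets, with maxima in place of sums for the most likely parse.

If $\mathcal D$ is not sparse, it contains a sequence of graphs with $\log n=o(\log c(H))$. For each of them put $m=\lfloor\frac1{160}\log c(H)\rfloor$. Then $n=2^{o(m)}$, so $H$ can serve as advice for size $m$.

Given a formula of size at most $m$, apply Theorem~\ref{thm:embed} and replace every terminal node $(v,1)$ by $(v,0)$. The all-zero sample now has positive probability if and only if the formula is satisfiable. An algorithm as in the statement would decide this in time $2^{160\gamma m+o(m)}$ for infinitely many $m$. For $\gamma=\delta/320$, this contradicts nonuniform ETH.

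If the graphs can be constructed as stated, then for some constant $C$ and all large $m$ we can construct one with $160m\le\log c(H)\le Cm$ in time $2^{o(m)}$. The same reduction needs no advice, and contradicts ETH for $\gamma=\delta/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Assume $\varepsilon<1$, and take $q$ and $\Delta$ from nonuniform SETH for $\varepsilon/2$. In both cases we have a sequence of graphs with $\log n=o(\log c(H))$. It suffices to reduce satisfiability on $m=(1-o(1))\log c(H)$ variables to positivity on $H$, with $\poly(n)$ time and advice. The supposed algorithm would then decide satisfiability in time $2^{(1-\varepsilon+o(1))m}$ for infinitely many $m$.

\emph{With scores.} We use a standard hashing argument. Put $m=\lfloor\log c(H)\rfloor-2$, and identify subsets of $V$ with vectors over $\mathbb F_2$. There are at least $2^{m+1}$ connected sets other than $V$. Their images under a random affine map $\mathbb F_2^V\to\mathbb F_2^m$ are uniform and pairwise independent. By Chebyshev's inequality, a given assignment is missed with probability at most $1/2$. By a union bound, there are $m+1$ affine maps whose images of these sets together contain all $2^m$ assignments. The advice consists of $H$ and these maps.

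Use Or-nodes $S,M,R$ and the rules
\[
S\to A_1\mid A_2,\qquad A_1\to\{S,R\},\qquad A_2\to\{M,R\},\qquad A_3\to\{R,R\}.
\]
Each of $M$ and $R$ produces $A_3$ or any terminal node $(v,0)$. The rules of each Or-node have equal probabilities. Every parse has exactly one instance of $M$. Its support can be any connected set $T\ne V$: grow $T$ one neighbor at a time, and then continue to $V$.

Let $\psi(M,T)$ be $1$ if one of the maps sends $T$ to a satisfying assignment, and $0$ otherwise. Let all other scores be $1$. The scores have a circuit of size $\poly(n)$, and the all-zero sample has positive weight if and only if the formula is satisfiable.

\emph{Without scores.} By Proposition~\ref{prop:spider} and the assumption on the sequence, there is a spider with value $\sigma=c(H)^{1-o(1)}$ and $k\le\lambda=o(\log\sigma)$ legs. Give $H$ and this spider as advice. Put
\[
w_j=\log(\ell_j+1),\qquad b_j=\lfloor w_j-\log(2\Delta w_j)\rfloor,
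\]
and use a register of $b_j$ bits for every leg with $b_j\ge1$. By concavity of the logarithm, the total number $m$ of bits satisfies
\[
\log\sigma\ \ge\ m\ \ge\ \sum_{j=1}^k\bigl(w_j-\log(4\Delta w_j)\bigr)\ \ge\ \log\sigma-k\log\frac{4\Delta\log\sigma}{k}.
\]
Hence $m=(1-o(1))\log c(H)$.

Store one variable in each bit. The first access to each register guesses its content. The program then checks the clauses with one access per literal occurrence. Adding idle accesses if necessary, we have $r_j=1+\Delta b_j$, and
\[
(r_j-1)(2^{b_j}-1)\le\Delta w_j\cdot\frac{\ell_j+1}{2\Delta w_j}\le\ell_j.
\]
The program fits the spider. Apply Proposition~\ref{prop:sim} with no displays.
\end{proof}

\subsection{Sum-Product Networks}

A DNNF is a Boolean circuit over literals, with And-gates and Or-gates, in which the inputs of each And-gate mention disjoint sets of variables. We use the following result of Bova et al.\ \cite[Theorem 4]{BCMS14}. Fix $\rho>0$. Suppose that a cubic graph has $\nu$ vertices, and that every set $W$ of at most $\nu/2$ vertices has at least $\rho|W|$ neighbors outside $W$. Then every DNNF for the formula with a clause $X_i\lor X_j$ for each edge $ij$ has size $2^{\Omega(\nu)}$. For some fixed $\rho$, such graphs exist for all large even $\nu$ \cite{Bollobas88}.

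\begin{proof}[Proof of Theorem~\ref{thm:spn}]
For the upper bound, make a sum node for every $I_O(T)$ and a product node for every And-rule and split in (\ref{eq:inside}). For $T=\{v\}$, use a weighted sum of the two indicators of $x_v$. The children of each product node have disjoint scopes, and the size is $O(c(H)^2|G|)$.

For the lower bound we may assume that $c(H)$ is large. Let $\nu$ be the largest even integer with $3\nu\le\frac1{160}\log c(H)$. The formula above has size $3\nu$, so Theorem~\ref{thm:embed} gives a grammar $G$ for it.

Take a decomposable SPN that is positive on the same samples as $P_G$. Delete its edges of weight zero, replace sums by Or-gates and products by And-gates, and set to $0$ the labels of all vertices that represent no variable. The result is a DNNF for the formula and is no larger than the SPN. Its size is $2^{\Omega(\nu)}=c(H)^{\Omega(1)}$.
\end{proof}

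\section{A Tractable Domain That Is Not Sparse}\label{app:example}

Theorem~\ref{thm:eth} does not extend to arbitrary families of compositions. Let $V$ consist of pairs $\{a_i,b_i\}$ for $1\le i\le r$, where $r\ge2$. An \emph{$i$-selection} consists of exactly one element from each of the first $i$ pairs. Replace the adjacency requirement by the requirement that every support be a singleton, a selection, or $V$. Every selection occurs in some permitted tree, so there are at least $2^r$ compositions.

\begin{proposition}
On this domain, $P_G(x)$ can be computed in time $\poly(r+|G|)$ for every grammar without scores.
\end{proposition}
\begin{proof}
Let $I(T)$ be the column vector with entries $I_O(T)$. For $i\ge2$, the only permitted split of an $i$-selection $T$ separates its element $v$ of the $i$th pair from the rest. Hence $I(T)=M_vI(T\setminus\{v\})$ for a matrix $M_v$ that can be read off from $G$ and $x_v$.

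Let $\overline T$ be the complementary $i$-selection, and put $J_i=\sum_TI(T)I(\overline T)^{\top}$, summing over all $i$-selections. The matrix $J_1$ has two terms, and
\[
J_i=M_{a_i}J_{i-1}M_{b_i}^{\top}+M_{b_i}J_{i-1}M_{a_i}^{\top}.
\]
The set $V$ splits only into complementary $r$-selections. Therefore
\[
P_G(x)=\sum_{A\to\{O_1,O_2\}}p(S\to A)\,J_r[O_1,O_2].\qedhere
\]
\end{proof}

\end{document}
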